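\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimal penalties and the slope heuristics: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian regression with projection estimators, a theorem of Arlot
justifies the slope heuristics of Birg\'e and Massart through five
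inequalities, which describe the dimension and the risk of the selected
model below and above the minimal penalty.
This article deduces all five from a single one: the selected model
minimizes the square root of the suitably shifted expected criterion,
up to an additive term that does not depend on the signal.
The same argument applies on both sides of the minimal penalty, once each
model is exchanged with its orthogonal complement.
The proof is elementary, includes the concentration bounds it needs, and
keeps all the constants of the theorem.
\end{abstract}

\section{Introduction}

Penalization selects a model by adding a multiple of its complexity to its
empirical risk. The right multiple usually depends on the unknown noise
level, as in the $C_p$ criterion of \citet{Mal:1973}.
\citet{Bir_Mas:2007} discovered that it can be read from the data.
The selected dimension drops abruptly when the penalty crosses a
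\emph{minimal} level, and twice this level is an optimal penalty.
This is known as the slope heuristics.

For fixed-design Gaussian regression, \citet[Theorem~1]{Arl:2019} gives a
non-asymptotic form of these facts, which holds for all values of the
penalty constant on one event. Its proof has two separate parts.
The dimension jump comes from a uniform bound on the deviations of the
penalized criterion. The risk bounds come from a second analysis, which
compares the deviations of an ideal penalty with the risk and requires
tuning three auxiliary parameters.

\paragraph{Goal}
Our goal is to prove this theorem, with the same assumptions, probability,
and constants, by one short argument.

\paragraph{Contributions}
The proof in Section~\ref{sec.proof} rests on two observations.
First, the penalized criterion has the same form below the minimal penalty
as above it, with the codimension in place of the dimension.
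Second, its deviations are controlled by the square root of its shifted
expectation, so that they can be absorbed by completing a square.
The outcome is Eq.~\eqref{eq.key}, and the five conclusions of the theorem
follow by applying it to three reference models.
No ideal penalty is needed.
As a by-product, the risk bound near the minimal penalty is improved
(Remark~\ref{rk.more}).

\section{The slope heuristics}

\subsection{Framework} \label{sec.framework}

The data are $Y = F + \varepsilon \in \R^n$, where the signal $F$ is
deterministic and $\varepsilon \sim \mathcal{N}(0,\sigma^2 I_n)$ with
$\sigma>0$. A finite family $(S_m)_{m \in \M}$ of linear subspaces of
$\R^n$, the models, is given.
We write $D_m$ for the dimension of $S_m$, $\Pi_m$ for the orthogonal
projection onto $S_m$, and $\Fh_m := \Pi_m Y$.
With $\norm{\cdot}$ the Euclidean norm, let
\[
\beta_m := \norm{(I_n-\Pi_m)F}
\qquad \text{and} \qquad
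\ell_m := \norm{\Fh_m - F} = \sqrt{\beta_m^2 + \norm{\Pi_m \varepsilon}^2} \, .
\]
Thus $\beta_m^2/n$ is the approximation error of $S_m$ and $\ell_m^2/n$ is
the quadratic risk of $\Fh_m$.
For $C \geq 0$, the selected model is any
\[
\mh(C) \in \argmin_{m \in \M} G_C(m) \, ,
\qquad \text{where} \qquad
G_C(m) := \norm{Y - \Fh_m}^2 + C D_m \, .
\]

\subsection{The two sides of the minimal penalty}

Up to a term that does not depend on $m$, the expectation of $G_C(m)$ is
\[
\beta_m^2 + (C-\sigma^2) D_m \quad \text{if } C > \sigma^2 ,
\qquad \text{and} \qquad
\beta_m^2 + (\sigma^2-C)(n - D_m) \quad \text{if } C < \sigma^2 .
\]
The two expressions differ by a constant, chosen so that each is a sum of
two nonnegative terms on its own range of $C$.
If $\mh(C)$ nearly minimizes this sum, we expect a small codimension when
$C<\sigma^2$, a small dimension when $C>\sigma^2$, and a nearly optimal
risk when $C = 2\sigma^2$, since the sum then equals $\E[\ell_m^2]$.

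\subsection{Main result}

The next theorem turns these expectations into precise statements.

\begin{theorem}[\citealp{Arl:2019}, Theorem~1] \label{thm}
In the setting of Section~\ref{sec.framework}, suppose that
$S_{m_1} = \R^n$ for some $m_1 \in \M$ and that $D_m \leq n/20$ for at
least one $m \in \M$. Given $\gamma \geq 0$, set
\[
B := \min_{m \in \M \,:\, D_m \leq n/20} \frac{\beta_m^2}{n} \, ,
\qquad
\eta_n^- := 41 \sqrt{\frac{\gamma \log n}{n}} \, ,
\qquad
\eta_n^+ := \frac{40 B}{\sigma^2} + 82 \sqrt{\frac{\gamma \log n}{n}} \, ,
\]
and let $h(u) := 10/(u-1)^4$ for $u \in (1,2)$ and $h(u) := u^3$ for
$u \geq 2$.
There is an integer $n_0(\gamma)$ such that, whenever $n \geq n_0(\gamma)$,
all the statements below hold on one event of probability at least
$1 - 4\card(\M) n^{-\gamma}$.
For every $C$ with $0 \leq C \leq (1-\eta_n^-)\sigma^2$,
\begin{align}
D_{\mh(C)} &\geq \frac{9n}{10} \label{eq.Dlarge} \\
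\text{and} \qquad
\frac{\ell_{\mh(C)}^2}{n} &\geq \frac{7\sigma^2}{8} \, . \label{eq.Rlarge}
\end{align}
For every $C \geq (1+\eta_n^+)\sigma^2$,
\begin{equation} \label{eq.Dsmall}
D_{\mh(C)} \leq \frac{n}{10} \, .
\end{equation}
For every $C > \sigma^2$,
\begin{equation} \label{eq.Rsmall}
\frac{\ell_{\mh(C)}^2}{n} \leq h\Bigl(\frac{C}{\sigma^2}\Bigr)
\biggl[ \min_{m \in \M} \frac{\ell_m^2}{n}
+ \frac{20 \sigma^2 \gamma \log n}{n} \biggr] \, .
\end{equation}
For every $\eta \in (0,1/2]$ and
$C \in [(2-\eta)\sigma^2, (2+\eta)\sigma^2]$,
\begin{equation} \label{eq.oracle}
\frac{\ell_{\mh(C)}^2}{n} \leq (1+3\eta) \min_{m \in \M} \frac{\ell_m^2}{n}
+ \frac{880 \sigma^2 \gamma \log n}{\eta n} \, .
\end{equation}
\end{theorem}

We take the same $n_0(\gamma)$ as in the original proof: the condition
$n \geq n_0(\gamma)$ only serves to ensure that
$\gamma \log(n)/n \leq 1/80^2$.

\subsection{Bibliographical remarks}

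\paragraph{Results}
The minimal penalty and the first-order optimality of its double are due to
\citet{Bir_Mas:2007}.
\citet{Arl_Mas:2009} proved a dimension jump for regressograms, and
\citet{Arl_Bac:2011} did so for linear estimators.
Theorem~\ref{thm}, including its constants, is due to \citet{Arl:2019}.
\citet{Arl:2019:rej} adapts its proof to collections in which every model
is biased, leaving the analysis of the risk unchanged.
Expository treatments of related statements are given by
\citet[Section~2.4]{Lac_Mas_Riv:2017} for ordered variable selection and by
\citet{Mas_Riv:2025} for Rademacher noise.

\paragraph{Proof techniques}
Several ingredients below are borrowed.
The comparison of $G_C$ with its expectation and the choice of the
reference models follow \citet{Arl_Bac:2011} and \citet{Arl:2019}.
Proving overfitting by a comparison with the largest model, which brings in
the noise orthogonal to $S_m$, goes back to \citet{Bir_Mas:2007}.
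Step~1 is the classical Chernoff bound for chi-square variables
\citep[compare with][Lemma~1]{Lau_Mas:2000}.
Concentrating $\norm{\Pi_m\varepsilon}$ rather than its square is also
standard \citep{Bir_Mas:2001,Lac_Mas_Riv:2017,Mas_Riv:2025}.
For unbiased risk estimation, that is, $C=2\sigma^2$, oracle inequalities
on the unsquared loss appear in the article by \citet{Bel_Zha:2021}.
What we have not found in earlier work is the single
inequality~\eqref{eq.key}, valid for every $C \neq \sigma^2$, and the
derivation of the whole theorem from it.

\subsection{Proof of Theorem~\ref{thm}} \label{sec.proof}

Dividing $Y$ by $\sigma$ and $C$ by $\sigma^2$, we may assume that
$\sigma=1$. Let
\[
x := \gamma \log n \, , \qquad w := \sqrt{2x} \, , \qquad
s := \sqrt{x/n} \leq 1/80 \, .
\]
We may also assume that $\e^{-x} \leq 1/2$, since otherwise the announced
lower bound on the probability is negative.

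\paragraph{Step 1: concentration}
Let $\Omega_x$ be the event on which, for all $m \in \M$ and
$P \in \{\Pi_m , I_n-\Pi_m\}$,
\begin{equation} \label{eq.conc}
\bigl\lvert \langle \varepsilon , (I_n-\Pi_m)F \rangle \bigr\rvert \leq w \beta_m
\qquad \text{and} \qquad
\bigl\lvert \norm{P\varepsilon} - \sqrt{\rank P} \bigr\rvert \leq w \, .
\end{equation}
The scalar product has distribution $\mathcal{N}(0,\beta_m^2)$, and the
standard Gaussian density satisfies $\varphi(u+w) \leq \e^{-x}\varphi(u)$
for $u \geq 0$. So the first inequality fails with probability at most
$\e^{-x}$.

The second one is trivial if $P=0$. Otherwise, let $d = \rank P$ and
$X = \norm{P\varepsilon}$, so that $X^2$ is a chi-square variable with $d$
degrees of freedom.
For $r>0$ and $\lambda = (1-r^{-2})/2$, we have
$\E[\e^{\lambda X^2}] = (1-2\lambda)^{-d/2} = r^d$.
Markov's inequality then bounds $\Proba(X > r\sqrt{d})$ when $r>1$, and
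$\Proba(X < r\sqrt{d})$ when $r<1$, by
\[
r^d \e^{-\lambda r^2 d}
= \exp\Bigl( d \bigl[ \log r - (r-1) \bigr] - \frac{d (r-1)^2}{2} \Bigr) \, .
\]
The bracket is nonpositive, and at most $-(r-1)^2/2$ when $r<1$.
Taking $r = 1 \pm w/\sqrt{d}$ gives $\Proba(X > \sqrt{d}+w) \leq \e^{-x}$
and $\Proba(X < \sqrt{d}-w) \leq \e^{-2x}$, the latter event being empty if
$w \geq \sqrt{d}$. By the union bound,
\[
1 - \Proba(\Omega_x) \leq \card(\M) \bigl( 3\e^{-x} + 2\e^{-2x} \bigr)
\leq 4 \card(\M) \e^{-x} \, .
\]
The rest of the proof is deterministic and takes place on $\Omega_x$.

\paragraph{Step 2: one inequality for every $C \neq 1$}
Fix $C \geq 0$ with $C \neq 1$, and write $\mh = \mh(C)$.
Let $P_m := \Pi_m$ if $C>1$ and $P_m := I_n - \Pi_m$ if $C<1$, and set
\[
d_m := \rank P_m \, , \qquad
t := \lvert C-1 \rvert \, , \qquad
N_m := \sqrt{\beta_m^2 + t d_m} \, , \qquad
\rho := w \sqrt{1 + 1/t} \, .
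\]
We claim that
\begin{equation} \label{eq.key}
\boxed{\; \forall m \in \M, \qquad N_{\mh} \leq N_m + 3\rho \, . \;}
\end{equation}
Indeed, expanding
$\norm{Y-\Fh_m}^2 = \norm{(I_n-\Pi_m)(F+\varepsilon)}^2$ shows that
\[
G_C(m) = A + N_m^2 + 2 \langle \varepsilon , (I_n-\Pi_m)F \rangle
\pm \bigl( d_m - \norm{P_m\varepsilon}^2 \bigr) \, ,
\]
with the sign $+$ and $A = \norm{\varepsilon}^2$ if $C>1$, and the sign $-$
and $A = Cn$ if $C<1$.
By Eq.~\eqref{eq.conc} and the Cauchy--Schwarz inequality,
\[
\bigl\lvert G_C(m) - A - N_m^2 \bigr\rvert
\leq 2w \bigl( \beta_m + \sqrt{d_m} \bigr) + w^2
\leq 2\rho N_m + \rho^2 \, .
\]
Since $G_C(\mh) \leq G_C(m)$, completing the square yields
\[
(N_{\mh} - \rho)^2 \leq (N_m+\rho)^2 + 2\rho^2 \leq (N_m + 2\rho)^2 \, ,
\]
which proves Eq.~\eqref{eq.key}.
It remains to apply it to three models.

\paragraph{Step 3: the full model (proof of Eq.~\eqref{eq.Dlarge}--\eqref{eq.Rlarge})}
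Let $0 \leq C \leq 1-\eta_n^-$, so that $41 s \leq t \leq 1$.
Here $N_{m_1}=0$, so Eq.~\eqref{eq.key} gives
$t(n-D_{\mh}) \leq 9\rho^2 \leq 36x/t$. Hence
\[
n - D_{\mh} \leq \frac{36 n}{41^2} \leq \frac{n}{40} \, ,
\]
which implies Eq.~\eqref{eq.Dlarge}.
By Eq.~\eqref{eq.conc}, we then have
$\ell_{\mh} \geq \sqrt{D_{\mh}} - w \geq (0.98-0.02)\sqrt{n}$,
which implies Eq.~\eqref{eq.Rlarge}.

\paragraph{Step 4: the best small model (proof of Eq.~\eqref{eq.Dsmall})}
Let $C \geq 1+\eta_n^+$, so that $t \geq 40B + 82s$.
Apply Eq.~\eqref{eq.key} to a model attaining the minimum that defines $B$,
divide by $\sqrt{tn}$, and use $\sqrt{1+a} \leq 1+a/2$ twice:
\[
\sqrt{\frac{D_{\mh}}{n}}
\leq \sqrt{\frac{1}{20} + \frac{B}{t}} + \frac{3\sqrt{2}\, s \sqrt{1+t}}{t}
\leq \frac{1}{\sqrt{20}} + \frac{\sqrt{5}\, B + 3\sqrt{2}\, s}{t}
+ \frac{3s}{\sqrt{2}} \, .
\]
The middle term is at most $\max\{\sqrt{5}/40 , 3\sqrt{2}/82\}$.
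So the sum is at most $0.224 + 0.056 + 0.027 < 1/\sqrt{10}$, which proves
Eq.~\eqref{eq.Dsmall}.

\paragraph{Step 5: the oracle (proof of Eq.~\eqref{eq.Rsmall}--\eqref{eq.oracle})}
Let $C>1$. Set $t_- := \min\{1,t\}$, $t_+ := \max\{1,t\}$,
$\kappa := t_+/t_- = \max\{t,1/t\}$, and
$\ell_\star := \min_{m \in \M} \ell_m$.
By Eq.~\eqref{eq.conc} and the triangle inequality in $\R^2$, $\ell_m$ is
within $w$ of $\sqrt{\beta_m^2 + D_m}$. Hence, for every $m \in \M$,
\[
\sqrt{t_-} \, (\ell_m - w) \leq N_m \leq \sqrt{t_+} \, (\ell_m + w) \, .
\]
Moreover, $\rho^2 \leq 4x/t_-$, so that
$\rho/\sqrt{t_-} \leq 2\kappa\sqrt{x}$.
Applying Eq.~\eqref{eq.key} to a minimizer of $\ell_m$ therefore gives
\begin{equation} \label{eq.root}
\ell_{\mh} \leq w + \sqrt{\kappa}\,(\ell_\star + w) + 6\kappa\sqrt{x}
\leq \sqrt{\kappa}\, \ell_\star + 9\kappa\sqrt{x} \, .
\end{equation}
By the Cauchy--Schwarz inequality, for every $\delta>0$,
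\[
\ell_{\mh}^2 \leq (\kappa+\delta)
\Bigl( \ell_\star^2 + \frac{81\kappa^2 x}{\delta} \Bigr) \, .
\]
Taking $\delta = 5\kappa^2$, we get
\begin{equation} \label{eq.square}
\ell_{\mh}^2 \leq 6\kappa^2 \bigl( \ell_\star^2 + 20x \bigr) \, .
\end{equation}
This implies Eq.~\eqref{eq.Rsmall}, because $h(C) = 10\kappa^4$ when $C<2$,
and $h(C) = (1+\kappa/2+\kappa/2)^3 \geq 27\kappa^2/4$ when $C \geq 2$, by
the inequality of arithmetic and geometric means.

Finally, if $\lvert C-2 \rvert \leq \eta \leq 1/2$, then
$\kappa \leq 1/(1-\eta) \leq 1+2\eta \leq 2$.
Taking $\delta=\eta$, we get
\[
\ell_{\mh}^2 \leq (1+3\eta) \Bigl( \ell_\star^2 + \frac{324 x}{\eta} \Bigr)
\leq (1+3\eta)\, \ell_\star^2 + \frac{810 x}{\eta} \, ,
\]
which implies Eq.~\eqref{eq.oracle}. \qed

\begin{remark}[What the proof gives in addition] \label{rk.more}
Steps~1, 2, and~5 use neither the two models required by
Theorem~\ref{thm} nor the bound on $s$.
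So, with $\sigma=1$, Eq.~\eqref{eq.key}--\eqref{eq.square} hold with
probability at least $1-4\card(\M)\e^{-x}$ for every finite collection,
every $n$, and every $x \geq \log 2$.
In particular, $h(u)$ can be replaced by
$6\max\{(u-1)^2 , (u-1)^{-2}\}$ in Eq.~\eqref{eq.Rsmall}.

In this generality, the order $(C-1)^{-2}$ in Eq.~\eqref{eq.square} cannot
be improved as $C$ decreases to~$1$.
Take $F=0$, the two models $\{0\}$ and $\R^n$, $x=8$, and
$C = 1+\sqrt{8/n}$.
The full model is selected whenever $\norm{\varepsilon}^2 > Cn$.
By the central limit theorem, the probability of this event tends to
$\int_2^{\infty} \varphi > 0.02 > 4\card(\M)\e^{-x}$.
On this event, $\ell_{\mh}^2 > n = x/(C-1)^2$, whereas $\ell_\star = 0$.
\end{remark}

\section{Conclusion and open problem}

For projection estimators, the dimension jump and the oracle inequalities
are consequences of the same bound, Eq.~\eqref{eq.key}.
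The noise distribution is used only in Step~1, so the proof applies to any
noise for which Eq.~\eqref{eq.conc} holds with large probability.

Orthogonality is used in Step~2, where $\Pi_m$ and $I_n-\Pi_m$ play
symmetric roles, and in Step~5, where $N_m$ is compared with $\ell_m$.
For general linear estimators, the minimal and optimal penalties are no
longer proportional \citep{Arl_Bac:2011}.
We leave open whether one inequality can account for both in that setting.

\end{document}
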